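# A SHORT PROOF OF A STRONG CONVERGENCE THEOREM FOR ASYMPTOTICALLY QUASI-NONEXPANSIVE MAPPINGS AND INVERSE-STRONGLY MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Xu and He studied a hybrid projection scheme for a semi-compact, uniformly Lipschitzian, asymptotically quasi-nonexpansive mapping $S$ and an inverse-strongly monotone mapping $A$ on a bounded closed convex subset of a Hilbert space. Their theorem states that, if some fixed point of $S$ solves the variational inequality for $A$, then the iterates converge strongly to the nearest such point to the initial one. We give a short proof which needs only one convergent subsequence and quotes only the basic properties of the metric projection. The step sizes must stay in a compact subinterval of their usual range but need not converge, and the condition $\alpha_n\to0$ on the averaging weights is relaxed to $\limsup\alpha_n<1$. We apply the argument to strict pseudocontractions and to zeros of inverse-strongly monotone mappings.

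*2020 Mathematics Subject Classification.* 47H05, 47H09, 47H10, 47J25.

*Key words and phrases.* Hybrid method, metric projection, asymptotically quasi-nonexpansive mapping, variational inequality, strong convergence.

## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex.

For $A:C\to H$, the solution set of the variational inequality is
$$VI(C,A)=\{u\in C:\langle Au,v-u\rangle\ge0\ \text{ for all } v\in C\}.$$
Given $\alpha>0$, we call $A$ *$\alpha$-inverse-strongly monotone* when
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\qquad(x,y\in C).$$
By the Cauchy–Schwarz inequality, such a mapping is continuous.

Let $S:C\to C$ have fixed point set $F(S)$. We call $S$ *uniformly $L$-Lipschitzian* when every iterate $S^n$, $n\ge1$, is $L$-Lipschitz. We call it *asymptotically quasi-nonexpansive* when $F(S)\ne\emptyset$ and there are numbers $k_n\ge1$ with $k_n\to1$ such that
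$$\|S^nx-p\|\le k_n\|x-p\|\qquad(x\in C,\ p\in F(S),\ n\ge0).$$
Here $S^0=I$, so any $k_0\ge1$ will do. Finally, $S$ is *semi-compact* when every sequence $\{u_n\}\subset C$ with $Su_n-u_n\to0$ has a strongly convergent subsequence.

The hybrid method goes back to Haugazeau [6]; see also [2,4,12]. Kim and Xu [10] adapted it to asymptotically nonexpansive mappings. He, Xu and He [7, Theorem 2.1] added a projected step for $A$, as in [9], and treated asymptotically quasi-nonexpansive $S$. Convergence of such schemes is usually obtained by showing that the target set is closed and convex, that it contains every weak cluster point, and that weak convergence improves to strong convergence; see [2,4,8].

In this paper we prove the theorem of [7], under weaker conditions on the parameters, without these three steps. The main observation is that the elementary inequality (2.2) below, which is normally used to compare consecutive iterates, also finishes the proof. Applied to a single strong cluster point, it gives convergence of the whole sequence. Applied to an arbitrary solution, it identifies the limit. Remark 2.2 compares the argument with earlier ones and credits its ingredients.

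All limits below are in norm. We write $P_Kx$ for the point of a set $K$ nearest to $x$, whenever there is exactly one. This is the case when $K$ is nonempty, closed and convex, and then
$$\langle x-P_Kx,\,v-P_Kx\rangle\le0\qquad(v\in K).\tag{1.1}$$
In particular, if $x\in C$, $\lambda>0$ and $y=P_C(x-\lambda Ax)$, then
$$\lambda\langle Ax,y-v\rangle\le\langle x-y,y-v\rangle\qquad(v\in C).\tag{1.2}$$

The following estimate is known from the theory of averaged mappings (see [5]). We prove it directly.

**Lemma 1.1.** *Let $A:C\to H$ be $\alpha$-inverse-strongly monotone, $p\in VI(C,A)$, $x\in C$, $\lambda>0$ and $y=P_C(x-\lambda Ax)$. Then*
$$\|y-p\|^2\le\|x-p\|^2-\Big(1-\frac{\lambda}{2\alpha}\Big)\|x-y\|^2 .$$

*Proof.* Put $t=\|Ax-Ap\|$. Since $\langle Ap,y-p\rangle\ge0$,
$$\langle Ax,y-p\rangle\ge\langle Ax-Ap,(x-p)-(x-y)\rangle\ge\alpha t^2-t\|x-y\|\ge-\frac{\|x-y\|^2}{4\alpha}.$$
By (1.2) with $v=p$, it follows that
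$$\|x-p\|^2-\|y-p\|^2=\|x-y\|^2+2\langle x-y,y-p\rangle\ge\Big(1-\frac{\lambda}{2\alpha}\Big)\|x-y\|^2.\qquad\square$$

## 2. The convergence theorem

The theorem of [7] is the special case of the next result in which $\alpha_n\to0$ and $\{\lambda_n\}$ converges.

**Theorem 2.1.** *Let $C$ be a bounded closed convex subset of a real Hilbert space $H$. Let $A:C\to H$ be $\alpha$-inverse-strongly monotone, and let $S:C\to C$ be semi-compact, uniformly $L$-Lipschitzian and asymptotically quasi-nonexpansive with sequence $\{k_n\}$. Assume that $\Omega=F(S)\cap VI(C,A)$ is nonempty. Take $\alpha_n\in[0,1]$ with $\limsup_n\alpha_n<1$, and $\lambda_n\in[a,b]$ with $0<a\le b<2\alpha$. Starting from $x_0\in C$, define for $n\ge0$*
$$\begin{cases}
y_n=P_C(x_n-\lambda_nAx_n),\\
z_n=\alpha_nx_n+(1-\alpha_n)S^ny_n,\\
H_n=\{v\in C:\|z_n-v\|^2\le\|x_n-v\|^2+\theta_n\},\\
W_n=\{v\in C:\langle v-x_n,x_0-x_n\rangle\le0\},\\
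x_{n+1}=P_{H_n\cap W_n}(x_0),
\end{cases}\tag{2.1}$$
*where $\theta_n=(1-\alpha_n)(k_n^2-1)(\operatorname{diam}C)^2$. Then $\{x_n\}$ is well defined and converges strongly to $P_\Omega(x_0)$.*

*Proof.* Put $c=1-b/(2\alpha)>0$ and $r_n=\|x_n-x_0\|^2$. Expanding $\|(v-x_n)+(x_n-x_0)\|^2$ shows that
$$\|v-x_n\|^2\le\|v-x_0\|^2-r_n\qquad(v\in W_n).\tag{2.2}$$

We first show by induction that $x_n$ is defined and $\Omega\subset W_n$. This holds for $n=0$, as $W_0=C$. Assume it for $n$, and let $p\in\Omega$. Convexity of $\|\cdot\|^2$, the bound $\|y_n-p\|\le\operatorname{diam}C$ and Lemma 1.1 give
$$\begin{aligned}
\|z_n-p\|^2&\le\alpha_n\|x_n-p\|^2+(1-\alpha_n)k_n^2\|y_n-p\|^2\\
&\le\alpha_n\|x_n-p\|^2+(1-\alpha_n)\|y_n-p\|^2+\theta_n\\
&\le\|x_n-p\|^2+\theta_n-c(1-\alpha_n)\|x_n-y_n\|^2 .
\end{aligned}\tag{2.3}$$
Thus $\Omega\subset H_n\cap W_n$. The latter set is closed and convex, since both defining inequalities are affine in $v$. So $x_{n+1}$ is defined, and (1.1) gives $\Omega\subset H_n\cap W_n\subset W_{n+1}$.

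Next we show that $Sx_n-x_n\to0$. By (2.2) with $v=x_{n+1}$, we have $\|x_{n+1}-x_n\|^2\le r_{n+1}-r_n$. Hence the bounded sequence $\{r_n\}$ is nondecreasing and converges, and $x_{n+1}-x_n\to0$. Since $x_{n+1}\in H_n$ and $\theta_n\to0$, we get $z_n-x_{n+1}\to0$, and therefore
$$(1-\alpha_n)(S^ny_n-x_n)=z_n-x_n\to0 .$$
The sequences being bounded, (2.3) for any one $p\in\Omega$ now yields
$$c(1-\alpha_n)\|x_n-y_n\|^2\le\|x_n-p\|^2-\|z_n-p\|^2+\theta_n\to0 .$$
As $\limsup_n\alpha_n<1$, we conclude that $S^ny_n-x_n\to0$ and $x_n-y_n\to0$. In particular $y_{n+1}-y_n\to0$. Inserting $S^{n+1}y_n$, $S^{n+1}y_{n+1}$ and $x_{n+1}$ between $Sx_n$ and $x_n$, we obtain
$$\|Sx_n-x_n\|\le L\|x_n-S^ny_n\|+L\|y_n-y_{n+1}\|+\|S^{n+1}y_{n+1}-x_{n+1}\|+\|x_{n+1}-x_n\|\to0 .$$

By semi-compactness, some subsequence $\{x_{n_i}\}$ converges to a point $w\in C$, and $Sw=w$ by continuity. For each $v\in C$, (1.2) gives
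$$\langle Ax_n,y_n-v\rangle\le a^{-1}\|x_n-y_n\|\,\|y_n-v\|\to0 .$$
Passing to the limit along $\{n_i\}$, we get $\langle Aw,w-v\rangle\le0$. Thus $w\in\Omega$.

Finally, $\lim_n r_n=\lim_i r_{n_i}=\|w-x_0\|^2$. Since $w\in\Omega\subset W_n$ for every $n$, (2.2) gives
$$\|w-x_n\|^2\le\|w-x_0\|^2-r_n\to0 .$$
For any $p\in\Omega$, letting $n\to\infty$ in (2.2) with $v=p$ gives
$$\|p-w\|^2\le\|p-x_0\|^2-\|w-x_0\|^2 .$$
So $w$ is the unique point of $\Omega$ nearest to $x_0$. $\square$

**Remark 2.2.** The induction and the case $v=x_{n+1}$ of (2.2) are standard [2,10,12]. The passage from $S^n$ to $S$ is also standard [13] and is used in [7]. Descent estimates like (2.3) appear for extragradient-type schemes in Nadezhkina and Takahashi [11] and in Hieu [8], who also assumes only $\limsup_n\alpha_n<1$. The argument closest to our last paragraph is that of Bauschke, Chen and Wang [1]. They use an inequality of the form (2.2) to show that the iterates of a different scheme, with nested sets, form a Cauchy sequence. The sets in (2.1) need not be nested, and we use instead that $w$ lies in all the $W_n$.

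Compared with [7], the single estimate (2.3) replaces the estimate for $\Omega\subset H_n$, the two successive estimates for $Ax_n-Ap$ and $x_n-y_n$, and the separate estimate for $y_{n+1}-y_n$. No fixed point existence theorem, limiting step size or second extraction of subsequences is needed. Compared with the route taken in [8], we use no demiclosedness principle, maximal monotone extension of $A$, weak compactness or Kadec–Klee property. We also do not need to prove that $F(S)$ or $VI(C,A)$ is convex.

**Remark 2.3.** The proof printed in [7] identifies the limit through the bound $\|x_0-x_{n+1}\|\le\|x_0-P_{F(S)}(x_0)\|$, which can fail. For $C=[0,1]$, $S=A=I$, $k_n=\lambda_n=1$, $\alpha_n=0$ and $x_0=1$, we have $x_1=1/2$ while $P_{F(S)}(x_0)=x_0$. The bound is valid with $\Omega$ in place of $F(S)$, and the statement of their theorem is unaffected.

## 3. Applications

We now treat the two problems considered in [7, Section 3]. For $0\le k<1$, a mapping $T:C\to C$ is *$k$-strictly pseudocontractive* [3] when
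$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2\qquad(x,y\in C).$$

**Theorem 3.1.** *Let $C$, $S$, $\{\alpha_n\}$ and $\{\theta_n\}$ be as in Theorem 2.1. Let $T:C\to C$ be $k$-strictly pseudocontractive with $F(S)\cap F(T)\neq\emptyset$, and let $\lambda_n\in[a,b]\subset(0,1-k)$. Generate $\{x_n\}$ from $x_0\in C$ by (2.1), with its first line replaced by $y_n=(1-\lambda_n)x_n+\lambda_nTx_n$. Then $\{x_n\}$ converges strongly to $P_{F(S)\cap F(T)}(x_0)$.*

*Proof.* Let $A=I-T$. Expanding $\|Tx-Ty\|^2=\|(x-y)-(Ax-Ay)\|^2$ shows that $A$ is $\frac{1-k}{2}$-inverse-strongly monotone. Clearly $F(T)\subset VI(C,A)$, and testing the variational inequality for $u$ at $v=Tu$ gives the reverse inclusion. Since $y_n=x_n-\lambda_nAx_n$ lies in $C$, it equals its own projection. Hence Theorem 2.1 applies. $\square$

The next result is a variant of [7, Theorem 3.2]. There the iterates are assumed bounded and $M$ is a bound for them. Here $M$ bounds the squared distance from $x_0$ to one solution, and boundedness of the iterates follows.

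**Theorem 3.2.** *Let $A$, $S$, $\{\alpha_n\}$ and $\{\lambda_n\}$ be as in Theorem 2.1, but with $C=H$. Let $x_0\in H$, and suppose that $\|q-x_0\|^2\le M$ for some $q\in F(S)\cap A^{-1}0$. Generate $\{x_n\}$ by (2.1) with $C=H$ and $\theta_n=(1-\alpha_n)(k_n^2-1)M$. Then $\{x_n\}$ converges strongly to $P_{F(S)\cap A^{-1}0}(x_0)$.*

*Proof.* We have $VI(H,A)=A^{-1}0$. Follow the proof of Theorem 2.1 with the nonempty set
$$\Omega=\{p\in F(S)\cap A^{-1}0:\|p-x_0\|^2\le M\}.$$
If $\Omega\subset W_n$ and $p\in\Omega$, then Lemma 1.1 and (2.2) give
$$\|y_n-p\|^2\le\|x_n-p\|^2\le M-r_n\le M .$$
This replaces the bound by $\operatorname{diam}C$ in (2.3), so the induction goes through. Together with (2.3), it also shows that $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ are bounded and that $r_n\le M$.

As before, we obtain a cluster point $w\in F(S)\cap A^{-1}0$. It satisfies $\|w-x_0\|^2\le M$, so $w\in\Omega$, and the last paragraph of that proof gives $x_n\to w=P_\Omega(x_0)$. Every point of $F(S)\cap A^{-1}0$ outside $\Omega$ is farther from $x_0$ than $w$ is, which completes the proof. $\square$
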